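# Sharp Score Blowup Rates for Arbitrary Data Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The score of a diffusion model can blow up as the noise level $\sigma$ tends to zero. Mu et al. described this blowup for piecewise Lipschitz densities. Outside the support, under a lower mass bound, they found a leading term of order $\sigma^{-2}$ and a residual $o(\sigma^{-1-\eta})$ for every $\eta>0$. We give sharp rates for arbitrary probability distributions on $\mathbb R^d$.

At almost every data point, the score is at most $(1+o(1))\sigma^{-1}\sqrt{2\log\log(1/\sigma)}$, and an integral test identifies all universal monotone envelopes. Along the normal rays from almost every data point, no mass bound is needed. There the worst-case residual has order $\sigma^{-1}\sqrt{\log\log(1/\sigma)}$ in the plane, and is $\sigma^{-1}\sqrt{(d-2)\log(1/\sigma)}$, up to an explicit geometric factor, for $d\ge3$. Under the original hypotheses, we determine the worst-case residual together with its constant.

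## 1 Introduction

A diffusion model learns the score of a data distribution perturbed by Gaussian noise. Since the score grows as the noise vanishes, its growth rate determines how a network's output should be scaled. Mu et al. [1, Theorem 3.1] identify three rates for a piecewise Lipschitz density: order $1$ inside a piece, $\sigma^{-1}$ at an interface, and $\sigma^{-2}$ outside the support. Their QuadNet architecture has one module for each rate. Their theorem leaves three gaps.

First, its exterior residual is only $o(\sigma^{-1-\eta})$. This does not decide whether a bounded output scaled by $\sigma^{-1}$ can represent the residual.

Second, its exterior estimate concerns one fixed point and assumes a lower bound on the mass of small balls. It does not describe how the residual changes as that point approaches the data.

Finally, data need not have a regular density. They may be singular, fractal, or very uneven from one scale to the next.

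Our contributions are:

1. *An integral test at data points.* Theorem 3.1 finds exactly which monotone envelopes bound the score almost everywhere for every distribution. It yields a law of the iterated logarithm.
2. *An exterior estimate without a mass hypothesis.* Theorem 4.1 holds for every distribution and is uniform in the distance to the data. Neither of its leading coefficients, $2$ and $(d-2)_+$, can be lowered.
3. *The optimal residual under the original hypotheses.* Theorem 4.2 replaces $o(\sigma^{-1-\eta})$ by $O(\sigma^{-1}\sqrt{\log(1/\sigma)})$, with the best constant. A uniform distribution on one connected domain attains it.

All proofs are in Appendix A.

## 2 Background and Related Work

### 2.1 Scores at Small Times

**2.1.1 Problem Formulation.** Let $\mu$ be a Borel probability measure on $\mathbb R^d$. We use the variance exploding scheme, with time $t=\sigma^2$. Other schemes differ by a rescaling [1, Theorem 2.1]. **Table 1** lists our notation.

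**Table 1: Mathematical Notations**

| Notation | Definition |
|---|---|
| $K$ | Support of $\mu$ |
| $p_\sigma$ | $\mu*\mathcal N(0,\sigma^2I_d)$, with $p_0=\mu$ |
| $s_\sigma$ | The score $\nabla\log p_\sigma$ |
| $g(z)=g_{y,x}(z)$ | $\lvert z-x\rvert^2-\lvert y-x\rvert^2=\lvert z-y\rvert^2-2(x-y)\cdot(z-y)$ |
| $\delta_\sigma(x)$ | The residual $s_\sigma(x)-(y-x)/\sigma^2$, where $y$ is the nearest point of $K$ to $x$ |
| $B(y,r)$ | Closed Euclidean ball |
| $\Phi$ | Standard normal distribution function |
| $c,C$ | Positive constants that may change between lines |

We say that **$x$ lies over $y\in K$ with constant $\kappa>0$** if
$$g_{y,x}(z)\ge\kappa|z-y|^2\qquad\text{for all }z\in K.\tag{1}$$
Up to the value of $\kappa$, this is the growth condition of [1].

The condition is mild. If $y$ is a nearest point to $x_1$ and $x=y+(1-\kappa)(x_1-y)$ with $0<\kappa\le1$, then $g_{y,x}=\kappa|z-y|^2+(1-\kappa)g_{y,x_1}$. Thus (1) holds along every normal ray, except possibly at its far endpoint. We allow $x=y$, in which case $\delta_\sigma(y)=s_\sigma(y)$.

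Let $Z$ have the *posterior law*, proportional to $e^{-g(z)/2\sigma^2}d\mu(z)$. Differentiating $p_\sigma$ gives $s_\sigma(x)=\mathrm E(Z-x)/\sigma^2$. By (1) and Jensen's inequality,
$$\delta_\sigma(x)=\frac{\mathrm E(Z-y)}{\sigma^2},\qquad \kappa\sigma^2|\delta_\sigma(x)|^2\le\frac{\mathrm E\,g(Z)}{\sigma^2}.\tag{2}$$

**2.1.2 Current Results.** Existing results fall into two groups. Those in the first assume a local model for the data and obtain expansions or limits. They cover smooth submanifolds [3], manifolds with corners [4], stratified spaces [5], and points with a homogeneous tangent measure [6]. Under their hypotheses, they give finer information than our bounds do.

Those in the second group assume little and give weaker estimates. Wan et al. [2] prove $\delta_\sigma(x)=o(\sigma^{-2})$ for any distribution with a finite second moment, whenever the nearest point is unique. They obtain rates under further geometric assumptions. Bounds on the score in terms of $\log(1/p_\sigma)$, as in Jiang and Zhang [7], give $O(\sigma^{-1}\sqrt{\log(1/\sigma)})$ at data points with a polynomial lower mass bound. The related local center of mass has been studied for rectifiable measures [8].

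**2.1.3 Why Almost Every Point?** No comparable bound holds at every point of every distribution. For a density proportional to $e^{-z^{-b}}$ on $(0,1)$, Laplace's method gives $s_\sigma(0)\asymp\sigma^{-2+2/(b+2)}$. We must therefore either discard a $\mu$-null set of data points or assume a mass bound. We treat both options.

### 2.2 Tools from Probability and Geometry

Our integral test is modeled on the Kolmogorov–Dvoretzky–Erdős test for Brownian motion [9]. Bounding $\int d\mu(y)/\mu(B(y,r))$ by a covering number is a standard device in distribution-free regression [10]. Our covering lemma adapts the square-root-scale packing of Dudley [11] and Bronshtein and Ivanov [12], and Minty's idea of adding the two components of a monotone relation [13].

## 3 The Score at Data Points

### 3.1 An Exact Integral Test

Put $F(R)=R^{d-2}e^{-R^2/2}$.

**Theorem 3.1.** *Let $h:(0,1]\to[2,\infty)$ be nonincreasing, with $h(\sigma)\to\infty$ as $\sigma\to0$, and put*
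$$J(h)=\int_0^1F(h(\sigma))\,\frac{d\sigma}{\sigma}.$$

1. *For every $\mu$, $\rho>0$ and $R\ge2$,*
$$\mu\Big\{y:\sup_{\rho\le\sigma\le2\rho}\sigma|s_\sigma(y)|>R\Big\}\le C_dF(R).$$
2. *If $J(h)<\infty$, then for every $\mu$ and $\mu$-almost every $y$, we have $\sigma|s_\sigma(y)|\le h(\sigma)$ for all sufficiently small $\sigma$.*
3. *If $J(h)=\infty$, there is a compactly supported $\mu$ such that, for $\mu$-almost every $y$, we have $\sigma|s_\sigma(y)|>h(\sigma)$ along a sequence $\sigma\to0$.*

If $h^2=2\log\log(1/\sigma)+b\log\log\log(1/\sigma)$ near zero, the integral converges exactly when $b>d$. In particular, every distribution satisfies
$$\limsup_{\sigma\to0}\frac{\sigma|s_\sigma(y)|}{\sqrt{2\log\log(1/\sigma)}}\le1\qquad\text{for }\mu\text{-almost every }y,\tag{3}$$
and some distribution gives equality almost everywhere.

The time-step choice in [1, Section 4.3] uses an informal fourth-moment estimate for the score evaluated on less noisy data. Part (1) proves that estimate for every distribution.

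**Corollary 3.2.** *For every $\mu$ and $0\le\rho<\sigma$, we have $\mathrm E_{x\sim p_\rho}|s_\sigma(x)|^4\le C_d\sigma^{-4}$.*

### 3.2 Interior and Interface Points

For completeness, we record that the first two formulas of [1, Theorem 3.1] need only an approximation in total variation. This extension is routine.

**Proposition 3.3.** *Suppose $|\mu-f\,dz|(B(y,r))=O(r^{d+\gamma})$ as $r\to0$, where $\gamma>0$.*

1. *If $f$ is affine and $f(y)>0$, then $s_\sigma(y)=\nabla f/f(y)+O(\sigma^{\gamma-1})$.*
2. *Suppose $f=a_\pm$ on $\{\pm n\cdot(z-y)>0\}$, where $|n|=1$, $a_\pm\ge0$ and $a_++a_->0$. Then for each $\lambda\in\mathbb R$,*
$$s_\sigma(y+\lambda\sigma n)=\frac{(a_+-a_-)e^{-\lambda^2/2}\,n}{\sqrt{2\pi}\,\sigma\,[a_+\Phi(\lambda)+a_-(1-\Phi(\lambda))]}+O(\sigma^{\gamma-1}).$$

The interior formula of [1] is the case $\gamma=2$, which follows from the second-order Taylor bound used in its proof. The interface formula is the case $\gamma=1$. The factor $\sqrt{2\pi}$ agrees with the proof in [1], although the statement there prints $2$.

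## 4 The Score Away from the Data

### 4.1 Removing the Mass Hypothesis

**Theorem 4.1.**

1. *For every $\mu$, $\mu$-almost every $y$, and every $\kappa>0$, there is $\sigma_0>0$ with the following property. For all $\sigma<\sigma_0$ and **all** $x$ lying over $y$ with constant $\kappa$,*
$$\kappa\sigma^2|\delta_\sigma(x)|^2\le2\log\log\frac1\sigma+(d-2)_+\log\Big(1+\frac{|x-y|}{\sigma}\Big)+C_d\log W,\tag{4}$$
*where $W=\log\log(1/\sigma)+\log(1+|x-y|/\sigma)$.*
2. *Let $d\ge3$ and $0\le\alpha<1$. There is a compactly supported $\mu$ for which almost every $y$ has a unit vector $v$ such that the whole ray $y+[0,\infty)v$ lies over $y$ with constant $1$, and*
$$\limsup_{\sigma\to0}\frac{\sigma^2|\delta_\sigma(y+\sigma^\alpha v)|^2}{\log(1/\sigma)}=(d-2)(1-\alpha).$$

The coefficient $2$ in (4) is optimal by Theorem 3.1 with $x=y$. Part (2) shows that $d-2$ is optimal at every distance $\sigma^\alpha$, including fixed exterior points ($\alpha=0$).

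In the plane, (4) gives $\delta_\sigma(x)=O(\sigma^{-1}\sqrt{\log\log(1/\sigma)})$ for fixed $x$. This order is also optimal. Place the one-dimensional extremal measure for (3) on a line, and take $x-y$ perpendicular to that line. Then $\delta_\sigma(x)$ is the one-dimensional score at $y$.

### 4.2 The Coefficient: Why $d-2$

The residual is large when a heavy data point outweighs the mass in the thin cap $\{g_{y,x}\le\sigma^2\}$ around $y$. What matters is how many essentially different caps one heavy point can affect.

The worst case puts that point at the apex of a cone, with the light points on a $(d-2)$-dimensional sphere on the cone. This accommodates about $(|x-y|/\sigma)^{(d-2)/2}$ caps. Lemma A.2 shows that no configuration does substantially better.

### 4.3 The Original Hypotheses

The boundary of a full-dimensional distribution is often $\mu$-null, so Theorem 4.1 may say nothing about it. The next theorem applies at every point satisfying the mass bound of [1].

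**Theorem 4.2.** *Let $x\ne y$ lie over $y$ with constant $\kappa$, and suppose $\mu(B(y,r))\ge cr^k$ for small $r$.*

1. *We have $\kappa\sigma^2|\delta_\sigma(x)|^2\le4k\log(1/\sigma)+O(1)$. The component of $\delta_\sigma(x)$ along $x-y$ is $O(\log(1/\sigma))$.*
2. *If $\mu$ has a bounded density near $y$, then*
$$\kappa\sigma^2|\delta_\sigma(x)|^2\le2(2k-d-1)\log(1/\sigma)+O(\log\log(1/\sigma)).$$
3. *For all $d\ge2$, $k\ge d$ and $\kappa>0$, each of the constants $4k$ and $2(2k-d-1)$ is attained along a sequence $\sigma\to0$ by some admissible $\mu$. The second is attained by the uniform distribution on a bounded connected open set.*

In [1], the growth condition reads $g\ge\min\{M_2,k_2|z-y|^2\}$. Parts (1) and (2) also hold under that condition, with $\kappa=k_2$. So the residual in [1, Theorem 3.1(3)] is $O(\sigma^{-1}\sqrt{\log(1/\sigma)})$, and it need not be $O(\sigma^{-1})$.

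## 5 Conclusion

We have measured how far the score and its exterior residual can exceed the scale $\sigma^{-1}$. For arbitrary distributions, the worst-case loss is $\sqrt{\log\log(1/\sigma)}$ at typical data points. Along their normal rays it grows to $\sqrt{\log(1/\sigma)}$, but only from dimension three onward.

Two finer questions remain open. We have not determined the best constant at fixed exterior points in the plane. We have also not shown that the two leading terms of (4) can be attained together when they are comparable.

## A Proof of Theorems

### Data points

Constants in the proofs of Theorem 3.1 and Corollary 3.2 depend only on $d$.

**Proof of 3.1(1).** Rescale so that $\rho=1$. If $y\in K$ belongs to the set in question, then for some $\sigma\in[1,2]$,
$$\int\Big(\frac{|z-y|}\sigma-R\Big)e^{-|z-y|^2/2\sigma^2}d\mu(z)>0.$$
On $B(y,1)$ the integrand is at most $-R/4$. For $a\ge0$ and $R\ge2$,
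$$ae^{-(R+a)^2/2}\le R^{-1}e^{-R^2/2}e^{-a}.$$
Hence the integrand is everywhere at most $R^{-1}e^{-R^2/2}\chi(z-y)$, where $\chi(u)=e^{-(|u|/2-R)_+}$. It follows that
$$1\le\frac{4e^{-R^2/2}}{R^2}\int\frac{\chi(z-y)}{\mu(B(y,1))}\,d\mu(z).\tag{5}$$

Partition $\mathbb R^d$ into cubes $Q$ of diameter $1$. Since $Q\subset B(y,1)$ for $y\in Q$, every $z$ satisfies
$$\int\frac{\chi(z-y)}{\mu(B(y,1))}\,d\mu(y)\le\sum_Q\sup_{y\in Q}\chi(z-y)\le CR^d.$$
Integrating (5) over the set in question proves the claim. ∎

**Proof of 3.1(2).** The function $F$ is eventually decreasing, so $J(h)<\infty$ implies $\sum_jF(h(2^{-j}))<\infty$. Apply part (1) on $[2^{-j-1},2^{-j}]$ with $R=h(2^{-j})$, and use the Borel–Cantelli lemma. ∎

**Proof of 3.1(3).** *Thresholds.* Put $r_n=h(e^{-2\cdot2^n})$. Splitting $J(h)$ over the intervals $[e^{-4\cdot2^n},e^{-2\cdot2^n}]$ gives $\sum_n2^nF(r_n)=\infty$. For large $n$, choose $R_n\ge r_n$ so that
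$$q_n:=2^nF(R_n)=\min\{1,2^nF(r_n)\}.$$
Then $\sum q_n=\infty$, while the terms with $R_n>2\sqrt n$ have a finite sum. From now on we keep only sufficiently large indices with $R_n\le2\sqrt n$.

*The measure.* Consider the annuli $\{4^{-i}\le|z|\le2\cdot4^{-i}\}$ contained in
$$\{e^{-1.8\cdot2^n}\le|z|\le e^{-1.2\cdot2^n}\}.$$
In each, choose a maximal $(2\cdot4^{-i}/R_n)$-separated set, and let $A_n$ be the union of these sets. Then $\#A_n\asymp2^nR_n^d$, and distinct $a,a'\in A_n\cup\{0\}$ satisfy
$$|a-a'|\ge\max\{|a|,|a'|\}/R_n.\tag{6}$$

Let $X_n$ be independent random vectors. Each point of $A_n$ is taken by $X_n$ with probability $c_0R_n^{-2}e^{-R_n^2/2}$, and otherwise $X_n=0$. Thus $\mathrm P(X_n\ne0)\asymp c_0q_n$, which is at most $1/2$ for small $c_0$. Let $\mu$ be the law of $X=\sum_nX_n$. By the second Borel–Cantelli lemma, almost surely $X_n\ne0$ infinitely often.

*The score.* Fix a realization $y=\sum_mx_m$ and a large $n$ with $a=x_n\ne0$. Put
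$$R=R_n,\qquad\sigma=\frac{|a|}{R+1/R},\qquad \omega=-\frac a{|a|},\qquad\psi(u)=(\omega\cdot u-R)e^{-|u|^2/2}.$$
We have $e^{-2\cdot2^n}\le\sigma\le e^{-1.2\cdot2^n}$, so $h(\sigma)\le R$. It suffices to prove $\mathrm E\,\psi((X-y)/\sigma)>0$, since this gives $\sigma\,\omega\cdot s_\sigma(y)>R$.

Let $\Omega$ be the event that $X_m=x_m$ for all $m<n$. Since $R_m^2\le4m$, we have $\mathrm P(\Omega)\ge e^{-Cn^2}$. Outside $\Omega$, let $m<n$ be the first index of disagreement. By (6),
$$|X-y|\ge e^{-1.8\cdot2^m}/R_m-4e^{-2.4\cdot2^m}\ge e^{-2^n}\ge\sigma e^{0.2\cdot2^n}.$$
The complement of $\Omega$ therefore contributes $o(\mathrm P(\Omega)R^{-1}e^{-R^2/2})$.

On $\Omega$, we have $(X-y)/\sigma=(X_n-a)/\sigma+\xi$, where $|\xi|\le4e^{-0.4\cdot2^n}=o(1/R)$. The following bounds are uniform in $\xi$.

- If $X_n=0$, then $\psi\ge c_1R^{-1}e^{-R^2/2}$ for an absolute constant $c_1>0$.
- If $0<|X_n|\le\sigma/(2R)$, then $\psi\ge0$.
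- There are $O(R^d\log R)$ values with $\sigma/(2R)<|X_n|<|a|/2$. Each has $|\psi|\le CRe^{-(R/2-1)^2/2}$, so their sum is $O(1)$.
- By (6), the values with $|X_n|\ge|a|/2$ are $\sigma/2$-separated. The sum of $\sup_\xi|\psi|$ over them is $O(R)$.

Consequently
$$\mathrm E\big[\psi((X-y)/\sigma)\mid\Omega\big]\ge(c_1/2-Cc_0)R^{-1}e^{-R^2/2},$$
where $C$ does not depend on $c_0$. Choosing $c_0$ small finishes the proof. ∎

**Proof of 3.2.** If $\rho\le\sigma/2$, apply 3.1(1) to the distribution $p_\rho$ at noise level $\sqrt{\sigma^2-\rho^2}\ge\sigma/2$, and integrate the tail bound.

Otherwise $p_\rho\le2^dp_\sigma$. Under $p_\sigma$, the vector $\sigma s_\sigma$ is a conditional expectation of a standard Gaussian vector. Jensen's inequality bounds its fourth moment. ∎

**Proof of 3.3.** Sum the hypothesis over dyadic annuli around $y$. Annuli of radius bounded below contribute an exponentially small amount. At distance $O(\sigma)$ from $y$, the Gaussian convolution of $\mu-f\,dz$ is therefore $O(\sigma^\gamma)$, and its gradient is $O(\sigma^{\gamma-1})$.

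The convolution of $f$ is $f$ in case (1), and $a_-+(a_+-a_-)\Phi(n\cdot(z-y)/\sigma)$ in case (2). At the evaluation point it is bounded below by a positive constant and has gradient $O(1/\sigma)$. Taking the quotient gives both formulas. ∎

### Points away from the data

**Lemma A.1.** *Let $x$ lie over $y$. Suppose that $T\ge3$, $q\ge0$ and*
$$\mu\{g\le u\sigma^2\}\le Tu^q\,\mu\{g\le\sigma^2\}\qquad\text{for all }u\ge1.$$
*Then $\mathrm E\,g(Z)/\sigma^2\le2\log T+2q\log\log T+C_q$.*

**Proof.** The normalizing constant of the posterior is at least $e^{-1/2}\mu\{g\le\sigma^2\}>0$. Hence for $u\ge1$,
$$\mathrm P(g(Z)>u\sigma^2)\le e^{1/2}T\sum_{n\ge0}(u+n+1)^qe^{-(u+n)/2}\le C_qTu^qe^{-u/2}.$$
Put $u_0=2\log T+2q\log\log T$. The integral of this bound over $[u_0,\infty)$ is at most $C_q(u_0/\log T)^q\le C_q'$. On $[0,u_0]$, bound the probability by $1$. ∎

For $0<\kappa\le1$ and $H\ge2$, let $\mathcal A$ be the closed set of pairs $(y,x)$ satisfying (1), with $y\in K$ and $|x-y|\le H$. For $L\ge2$, put
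$$N(H,L)=C_{d,\kappa}\,L^{2d+1}H^{(d-2)_+/2}\log^2H,$$
where $C_{d,\kappa}$ is sufficiently large.

**Lemma A.2.** *Fix $z\in K$. The pairs in $\mathcal A$ with $g_{y,x}(z)\le L$ can be partitioned into at most $N(H,L)$ Borel classes such that $g_{y,x}(y')\le1$ whenever $(y,x)$ and $(y',x')$ share a class.*

**Proof.** Translate so that $z=0$. Write $v=x-y$ and $M=3L/\kappa$. We have
$$\kappa|y|^2\le|y|^2+2v\cdot y\le L.$$
For two pairs, $g_{y,x}(y')\ge0$ gives $v\cdot y'\le v\cdot y+|y'-y|^2/2$. Therefore
$$|y|^2\le M,\qquad|v\cdot y|\le M,\qquad v\cdot y'\le M.\tag{7}$$

*Step 1: making the last bound two-sided.* We first form classes in which
$$|v\cdot y'|\le600M.\tag{8}$$
The pairs with $|v|\le1$ form one such class, and the remaining pairs with $|y|\le1/H$ form another. Sort the rest into $O(\log^2(HM))$ dyadic groups
$$A<|v|\le2A,\qquad B<|y|\le2B.$$
In a nonempty group put $\eta=M/(AB)$, so that $\eta\ge1/H$. If $\eta\ge1/2$, the group already satisfies (8). By (7), this is always the case when $d=1$.

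Suppose $\eta<1/2$. The unit vectors $a=v/|v|$ and $b=y/|y|$ satisfy
$$|a\cdot b|\le\eta,\qquad a\cdot b'\le\eta\tag{9}$$
throughout the group. Attach to each pair the $\sqrt\eta$-neighborhood of the parallelogram
$$\{ra+ub:1\le r,u\le2\}.$$
This neighborhood lies in $B(0,5)$ and has volume at least $c\eta^{(d-2)/2}$.

If two neighborhoods meet, there are vectors $U=ra-r'a'$ and $V=ub-u'b'$ with $|U+V|\le2\sqrt\eta$. By (9), $U\cdot V\ge-16\eta$, so $|U|^2+|V|^2\le36\eta$. Since $|U|^2=(r-r')^2+rr'|a-a'|^2$, and similarly for $V$,
$$|a-a'|\le6\sqrt\eta,\qquad|b-b'|\le6\sqrt\eta.\tag{10}$$

A maximal disjoint family of these neighborhoods has at most $CH^{(d-2)/2}$ members. Assign each pair to the first member for which (10) holds. Two pairs assigned to the same member satisfy
$$a\cdot b'=a\cdot b+a'\cdot b'-a'\cdot b-(a-a')\cdot(b-b')\ge-147\eta.$$
Together with (9), this gives (8). In total, Step 1 uses at most $CH^{(d-2)_+/2}\log^2(HM)$ classes.

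*Step 2: refining a class.* Define the seminorm $\|u\|=\sup_{y'}|u\cdot y'|$, where $y'$ ranges over the class. By (8), every $v$ in the class has $\|v\|\le600M$.

The volume bound in a normed space of dimension at most $d$ splits the class into $(CM)^d$ parts with $\|v-v'\|\le1/8$. Split each part into at most $(CM)^d$ further parts with $|y-y'|\le1/2$. Within a final part,
$$g_{y,x}(y')+g_{y',x'}(y)=2|y-y'|^2+2(v-v')\cdot(y-y')\le1.$$
Both terms on the left are nonnegative, so each is at most $1$. The total number of parts is at most $N(H,L)$. ∎

**Lemma A.3.** *Let $T>0$, and let $S$ be the set of $y$ for which some $(y,x)\in\mathcal A$ satisfies*
$$\mu\{g_{y,x}\le L\}>T\mu\{g_{y,x}\le1\}.$$
*Then $\mu(S)\le N(H,L)/T$.*

**Proof.** The pairs in question form a Borel set. By the Jankov–von Neumann theorem [14, Theorem 18.1], the projection of a Borel set is universally measurable and admits a universally measurable selection. After discarding a null set, we may thus choose a Borel witness $x(y)$. Write $g_y=g_{y,x(y)}$. By Tonelli's theorem,
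$$T\mu(S)\le\int_K\left[\int_{\{y\in S:\,g_y(z)\le L\}}\frac{d\mu(y)}{\mu\{g_y\le1\}}\right]d\mu(z).$$
For fixed $z$, Lemma A.2 splits the inner domain into at most $N(H,L)$ sets $S_i$, with $S_i\subset\{g_y\le1\}$ for every $y\in S_i$. Each $S_i$ contributes at most $1$ to the inner integral, and null sets contribute $0$. ∎

**Proof of 4.1(1).** We bound $\mathrm E\,g(Z)/\sigma^2$ by the right side of (4), which suffices by (2). Since (1) persists when $\kappa$ decreases, we need only treat the countably many values $\kappa=1,\frac12,\frac13,\dots$

For integers $j\ge2$ and $i,l\ge1$, apply Lemma A.3 to $\mu$ dilated by $2^j$, with
$$H=2^i,\qquad L=2^l,\qquad T=j(\log j)^2\,i^4H^{(d-2)_+/2}L^{2d+2}.$$
The exceptional set has measure at most $C_{d,\kappa}/(j(\log j)^2i^22^l)$, which is summable over $j,i,l$. So almost every $y$ avoids all these sets once $j$ is large enough.

Fix such a $y$, a small $\sigma\in(2^{-j},2^{-j+1}]$, and any $x$ lying over $y$ with constant $\kappa$. Choose the least $i\ge1$ with $H=2^i\ge2^j|x-y|$. Then $H\le4(1+|x-y|/\sigma)$. Given $u\ge1$, choose $L=2^l\in[4u,8u]$. We obtain
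$$\mu\{g\le u\sigma^2\}\le T_0u^{2d+2}\mu\{g\le\sigma^2\},\qquad T_0=C_d\,j(\log j)^2i^4H^{(d-2)_+/2}.$$
Here
$$2\log T_0\le2\log\log(1/\sigma)+(d-2)_+\log(1+|x-y|/\sigma)+C_d\log W,$$
and $\log\log T_0\le C_d\log W$. Lemma A.1 completes the proof. ∎

**Proof of 4.1(2).** We construct finitely supported measures $\mu_n$. Each atom $y$ carries a unit vector $v$ that *exposes* it, meaning that $v\cdot(z-y)<0$ for every other atom $z$. Start with one atom and any unit vector.

*One stage.* Given $\mu_{n-1}$, choose $\tau=\tau_n<2^{-n}$ so small that the exposing inequalities survive moving atoms by $\tau$ and vectors by $2\tau$. For small $\sigma$, put
$$\theta=\sigma^{(1-\alpha)/2}\log(1/\sigma),\qquad N=\lfloor c_d\theta^{-(d-2)}\rfloor,\qquad\rho^2=2\sigma^2\log\frac N{\log N}.$$
For each atom $(y,v)$, choose $N$ unit vectors $e_i\perp v$ that are $\theta$-separated. Leave half of the atom's mass at $y$, with vector $v$. Divide the other half equally among the *light atoms*
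$$y_i=y+\rho\,\frac{e_i-\tau v}{\sqrt{1+\tau^2}},\qquad v_i=\frac{v+(\tau+\sigma^2)e_i}{\sqrt{1+(\tau+\sigma^2)^2}}.$$
Direct calculation gives, for $j\ne i$,
$$v\cdot(y_i-y)<0,\qquad0<v_i\cdot(y_i-y)\le\rho\sigma^2,\qquad v_i\cdot(y_i-y_j)\ge\tau\rho\theta^2/4.$$
For small $\sigma$ we also have $\sigma\le\rho\le\tau$ and $|v_i-v|\le2\tau$. Hence all atoms of the new measure $\mu_n$ are exposed.

*The residual at this stage.* Take $x=y_i+\sigma^\alpha v_i$ and $g=g_{y_i,x}$. As $\sigma\to0$,
$$g(y)=\rho^2+o(\sigma^2),\qquad g(y_j)\ge\tfrac12\tau\sigma^2\log^2(1/\sigma)\quad(j\ne i).$$
On the descendants of the other atoms of $\mu_{n-1}$, the function $g$ is bounded below by a positive constant.

Up to a common factor, the posterior weights are therefore $(1+o(1))(\log N)/N$ at $y$ and $1/N$ at $y_i$. The remaining weight is smaller than every power of $\sigma$. So the posterior mean is $y+o(\rho)$, and
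$$\sigma^2|\delta_\sigma(x)|^2=(2+o(1))\log N=\big((d-2)(1-\alpha)+o(1)\big)\log(1/\sigma).$$
Fix $\sigma=\sigma_n<1/(n+1)$ so small that, at every light atom,
$$\frac{|\mathrm EZ-y_i|^2}{\sigma_n^2\log(1/\sigma_n)}>(d-2)(1-\alpha)-\frac1n.\tag{11}$$

*The limit.* At the fixed scale $\sigma_n$, these finitely many strict inequalities survive sufficiently small displacements of the mass, of $y_i$ and of $v_i$. Choose all later $\tau_m$ so small that the total displacement stays within this tolerance.

Along each branch of the construction, the atoms and vectors converge to some $(y,v)$. Let $\mu$ be the law of $y$ when the branch is chosen according to the masses. Passing to the limit in the exposing inequalities gives $v\cdot(z-y)\le0$ on $K$. The whole ray therefore lies over $y$ with constant $1$.

A random branch chooses a light atom with probability $1/2$ at each stage, independently, and so does this infinitely often almost surely. Thus (11) gives the required lower bound on the limit superior. Part (1) gives the upper bound. ∎

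**Proof of 4.2(1) and 4.2(2).** We have $g\le\sigma^2$ on $B(y,c\sigma^2)$, so $\mu\{g\le\sigma^2\}\ge c\sigma^{2k}$. Lemma A.1 with $T=C\sigma^{-2k}$ and $q=0$ gives
$$\mathrm E\,g(Z)/\sigma^2\le4k\log(1/\sigma)+O(1).\tag{12}$$
Part (1) now follows from (2), (1) and the identity
$$2(x-y)\cdot\delta_\sigma(x)=\sigma^{-2}\,\mathrm E\big[|Z-y|^2-g(Z)\big].$$

For part (2), put $D=|x-y|$. The set $K\cap\{g\le r\}$ is contained in
$$B\big(y,\sqrt{r/\kappa}\big)\cap\{z:D\le|z-x|\le D+r/(2D)\},$$
which has volume $O(r^{(d+1)/2})$ for small $r$. Thus $\mu\{g\le r\}\le Cr^{(d+1)/2}$ for small $r$, and hence for all $r>0$. Apply Lemma A.1 with $q=(d+1)/2$ and $T=C\sigma^{-(2k-d-1)}$.

Finally, suppose only that $g\ge\min\{M_2,k_2|z-y|^2\}$ on $K$. Since $g\ge|z-y|^2/2$ when $|z-y|\ge4D$, condition (1) holds with some constant. The bounds on $\mathrm E\,g(Z)$ therefore remain valid, and
$$k_2|z-y|^2\le g+Cg\,\mathbf 1_{\{g\ge M_2\}}\quad\text{on }K.$$
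The last term has posterior expectation $O(\sigma^{-2k}e^{-M_2/2\sigma^2})$. So both estimates hold with $\kappa=k_2$. ∎

**Proof of 4.2(3).** Take $y=0$ and $x=e_d$, the last standard basis vector, and write $z=(z',z_d)$. Put
$$G(z)=g(z)-\kappa|z|^2=(1-\kappa)|z|^2-2z_d.$$
Near $0$, the pair $(z',G)$ is a smooth coordinate system. We work in a small coordinate box $\{|z'|<r_0,\ 0<G<r_0\}$, on whose closure (1) holds.

Start with the cusp
$$V_0=\{|z'|<G^{(k-1)/(d-1)}\}.$$
Since $k\ge d$, we have $|z|\asymp G\asymp g$ on $V_0$. The volume of $V_0\cap B(0,r)$ is comparable to $r^k$, so $\int_{V_0}e^{-g/2\sigma^2}dz=O(\sigma^{2k})$.

Put $A=2k-d-1>0$. For a rapidly decreasing sequence $\sigma_i$, define
$$\ell_i=\log(1/\sigma_i),\qquad\kappa\rho_i^2=2\sigma_i^2\big(A\ell_i-\ell_i^{3/4}\big),$$
and the slabs
$$S_i=\{|z'-\rho_ie_1|<\sigma_i,\ 0<G<\sigma_i^2\}.$$
Join $S_i$ to $V_0$ by an open tube around the segment $\{z'\in[0,\rho_i]e_1,\ G=\sigma_i^2/2\}$. Make the tube so thin that its volume is at most $\sigma_i^{2k}$ and $G\ge\sigma_i^2/4$ on it.

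Let $\mu$ be uniform on the union of the cusp, slabs and tubes. This union is bounded, open and connected, and the cusp supplies the mass bound.

On $S_i$ we have $z_d=O(\rho_i^2)$ and $g=\kappa\rho_i^2+O(\rho_i\sigma_i)$. Since $S_i$ has volume comparable to $\sigma_i^{d+1}$,
$$\int_{S_i}e^{-g/2\sigma_i^2}dz=\sigma_i^{2k}\exp\big(\ell_i^{3/4}+O(\ell_i^{1/2})\big).\tag{13}$$

If the sequence decreases fast enough, everything else contributes $O(\sigma_i^{2k})$ at scale $\sigma_i$. Indeed, $g$ is bounded below on the earlier slabs and tubes by a positive number fixed before $\sigma_i$ is chosen. The current tube and all later pieces have total volume $O(\sigma_i^{2k})$.

The posterior probability of $S_i$ therefore tends to $1$. By (1) and (12), $\mathrm E|Z|^2=O(\rho_i^2)$, so the Cauchy–Schwarz inequality gives $\mathrm EZ=\rho_ie_1+o(\rho_i)$. Hence
$$\kappa\sigma_i^2|\delta_{\sigma_i}(x)|^2=(2A+o(1))\log(1/\sigma_i),$$
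which attains the constant in part (2).

For part (1), take $A=2k$, and before normalizing give $S_i$ a constant density of total mass $1/\ell_i$. Choose the sequence so that also $\sum_{m>i}1/\ell_m\le\sigma_i^{2k}$. The weight of $S_i$ is again the right side of (13), and the same argument gives the constant $4k$. ∎
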